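\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{dff}{Definition}

\newcommand\K{\mathbf{K}}\newcommand\I{\mathbf{I}}\newcommand\D{\mathbf{D}}
\newcommand\G{\mathbf{G}}\newcommand\E{\mathbf{E}}\newcommand\dd{\mathbf{d}}
\newcommand\ts{\mathbf{t}_\sigma}\newcommand\ch{\mathcal{H}}
\newcommand\CC{\mathbb{C}}\newcommand\ZI{\mathbb{Z}[\mathrm{i}]}
\newcommand\lea{<^+}\newcommand\gea{>^+}\newcommand\eqa{=^+}
\DeclareMathOperator{\Tr}{Tr}\DeclareMathOperator{\Image}{Image}
\DeclareMathOperator{\re}{Re}

\title{The Gate Cost of Avoiding Quantum Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Epstein showed that an $n$ qubit projector of rank $2^m$ contains a state of
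randomness deficiency about $3m-2n$, unless the projector is correlated with the
halting sequence. We determine how many gates it takes to exploit this exception.
Relative to any source, a rank $2^m$ projector that is measured exactly by
$s\geq n$ two-qubit gates, computable or not, contains a state of deficiency at
least $m-j-\K(j)-O(1)$, where $j=\lceil\log(1+2^{-m}s\log s)\rceil$. There is no
halting term. For the maximally mixed source, with $m<n$ given and $s\geq 12n$,
this bound is optimal up to an additive constant whenever it is positive. The bound
survives perturbations of the projector of norm $\frac18 2^{(m-n)/2}$, and this
radius is optimal up to a constant factor. For Schumacher compression of $n$ copies
of a rational qubit state of entropy $S>0$, at a fixed fidelity in $[0.9,1)$,
keeping all deficiencies below $d$ costs $2^{2nS-d\pm O(\sqrt n)}$ gates. This
holds for $d$ between a constant and $nS-O(\sqrt n)$, even for circuits with
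bounded error.
\end{abstract}

\section{Introduction}

G\'acs \cite{Gacs01} assigned to each quantum state $\ket\phi$ a randomness
deficiency $\dd(\ket\phi|\sigma)$, which is large when $\ket\phi$ is an outlier for
the source $\sigma$. For a projector $P$, write $\D(P|\sigma)$ for the largest
deficiency of a state in its image. Building on classical results about sets of
strings \cite{Levin16,Epstein21}, Epstein \cite{EpsteinOutlier23} proved that,
relativized to an $n$ qubit source $\sigma$, every elementary projector of rank
$2^m$ satisfies
\begin{equation}\label{eq:epstein}
3m-2n<^{\log}\D(P|\sigma)+\I(\langle P\rangle;\ch).
\end{equation}
The last term is the information that the halting sequence has about $P$. A
companion theorem on simple states \cite{EpsteinEL23} has the same term. We know of
no published improvement of \eqref{eq:epstein}.

This inequality is empty for $m\leq 2n/3$, and it says nothing about a device whose
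settings happen to be correlated with the halting sequence. How large would such a
device have to be in order to avoid outliers?

We answer this question for circuits whose gates are arbitrary and may encode any
uncomputable information. Let $\sigma$ be maximally mixed, let $1\leq m<n$ be given
to the universal machine, and let $s\geq12n$. By Theorems \ref{thr:lower} and
\ref{thr:upper}, the minimum over rank $2^m$ projectors that can be measured exactly
with $s$ gates is
\begin{equation}\label{eq:main}
\min_P\D(P|\sigma)=\max\{0,\;m-j-\K(j)\}\pm O(1),\qquad
j=\left\lceil\log\left(1+\frac{s\log s}{2^m}\right)\right\rceil .
\end{equation}
The lower bound holds for every source. Thus the first $2^m/m$ gates do not help at
all. After that, each doubling of the circuit removes about one bit of deficiency,
and bounded deficiency is reached at order $4^m/m$ gates. For example, every
stabilizer code with $m\geq3\log n$ logical qubits contains a state of deficiency
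$m-O(1)$. It also follows that, up to $O(\log n)$, the halting term can be deleted
from \eqref{eq:epstein} for circuits with up to $2^{2n-m}$ gates, and that this
exponent is optimal (Corollary \ref{cor}).

Two further theorems concern approximate measurements. The lower bound extends to
projectors within $\frac182^{(m-n)/2}$ of the one measured. At distance
$17\cdot2^{(m-n)/2}$, polynomially many gates suffice to avoid all outliers of the
maximally mixed source (Theorem \ref{thr:fragile}). The projectors of Schumacher
compression \cite{Schumacher95}, which motivated \eqref{eq:epstein}, behave
differently. For memoryless qubit sources we find the exact exponent of the cost of
avoiding outliers, and it is unchanged if the circuit may have error $1/3$
(Theorem \ref{thr:schumacher}).

Like Epstein, we build tests from random states. That random states fool small
circuits is well known \cite{GFE09,BMW09,CCLVW17}, as is the counting of circuits by
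nets \cite{Knill95}. To avoid any loss in $n$, we use chaining in the operator norm,
as in \cite{KMR14}. The upper bound saves a factor $m$ in the manner of Lupanov
\cite{Lupanov58}, whose method Rosenthal \cite{Rosenthal23} applied to approximate
state preparation. It uses reflections about lattice vectors, as in
\cite{Kliuchnikov13}, and decision diagrams, as in \cite{TYM24}. See
\cite{Synthesis26} for recent work on the synthesis of general unitaries.
Approximating a target unitary to constant error would not give \eqref{eq:main},
because the universal test has exponentially large eigenvalues. The main new step is
a descent by coarsely rounded reflections, in which the rounding noise itself
supplies the direction of motion.

\section{Conventions}

Logarithms are binary. The relations $\lea$, $\gea$, $\eqa$ hold up to an additive
constant that depends only on the universal machine, and $<^{\log}$ allows an error
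logarithmic in the right side. $\K$ is prefix complexity, and
$\I(x;\ch)=\K(x)-\K(x|\ch)$. By the coding theorem, a lower computable $f\geq0$ with
$\sum_if(i)\leq1$ satisfies $f(i)=O(2^{-\K(i)})$.

There are $n\geq2$ qubits, and $N=2^n$. We write $\|\cdot\|$ for the Euclidean and
operator norms, $\|\cdot\|_2$ for the Frobenius norm, and $A\leq B$ if $B-A$ is
positive semidefinite. A matrix is \emph{elementary} if its entries have rational
real and imaginary parts. A \emph{Gaussian matrix} has independent standard complex
Gaussian entries.

The universal machine is always given $n$ and an oracle for the density matrix
$\sigma$. We take the universal test in the form
\[
\ts=\sum\left\{2^{-\K(T)}\,T\;:\;T\geq0\text{ is elementary and }\Tr\sigma T<1\right\}.
\]
It is lower computable, and $\Tr\sigma\ts\leq1$. Splitting a lower computable test
into its increments shows that $\ts$ dominates it up to a constant factor, so this
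agrees with the definition in \cite{Gacs01,EpsteinOutlier23}. If $\sigma$ is
singular, the quadratic form of $\ts$ may take the value $+\infty$.

\begin{dff}[Deficiency]
For a state $\ket\phi$, $\dd(\ket\phi|\sigma)=\log\bra\phi\ts\ket\phi$. For a nonzero
projector $P$, $\D(P|\sigma)=\max_{\ket\phi\in\Image(P)}\dd(\ket\phi|\sigma)$.
\end{dff}

Every elementary $T\geq0$ with $\Tr\sigma T<1$ and rank at most $k$ gives the bound
\begin{equation}\label{eq:test}
\D(P|\sigma)\geq\log\|PTP\|-\K(T)\geq\log(\Tr PT/k)-\K(T).
\end{equation}
Taking $T=I/2$ in the first inequality shows that $\D(P|\sigma)\gea0$.

A \emph{circuit} acts on $n$ input qubits and any number of ancillas, which start in
$\ket0$. Its gates are arbitrary unitaries on at most two qubits. At the end one
qubit is read, and the circuit accepts if the result is $1$. The probability of
accepting $\ket\psi$ is $\bra\psi A\ket\psi$ for a matrix $0\leq A\leq I$, the
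\emph{acceptance operator}. A circuit \emph{performs} a unitary $U$ if it applies $U$
exactly and returns its ancillas to $\ket0$.

\begin{dff}[Gate Complexity]
A circuit measures a projector $P$ with error $\delta$ if $\|A-P\|\leq\delta$. The
least number of gates in a circuit that measures $P$ with error $0$ is $\G(P)$.
\end{dff}

\begin{lmm}\label{lmm:net}
There is an integer $c_0\geq1$ with the following property. For $s\geq n$ and
$l\geq1$, every set $\mathcal F$ of acceptance operators of circuits with at most
$s$ gates contains a $2^{-l}$-net, in operator norm, of size at most
$\exp(c_0\,l\,s\log s)$.
\end{lmm}
\begin{proof}
We may assume that there are exactly $s$ two-qubit gates and, after deleting unused
ancillas, at most $4s$ qubits. There are at most $(4s)^{2s+1}$ layouts, that is,
placements of the gates and the output. The group $U(4)$ lies in the unit ball of a
real normed space of dimension $32$, so it is covered by $(3/\delta)^{32}$ balls of
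radius $\delta=2^{-l}/(4s)$. Classify circuits by their layout and by a ball
containing each gate. Acceptance operators in one class differ by at most
$4s\delta=2^{-l}$. Take one member of $\mathcal F$ from each class that has one.
\end{proof}

\section{Results}

For positive integers $r$ and $s$, let $j(r,s)=\lceil\log(1+s\log s/r)\rceil$.

\begin{thr}\label{thr:lower}
Relativized to an $n$ qubit mixed state $\sigma$, and to any further oracle, let $P$
be a projector of rank $r\geq1$ with $\G(P)\leq s$, where $s\geq n$. Let $j=j(r,s)$.
Then
\[
\D(P|\sigma)\gea\log r-j-\K(j).
\]
The same bound holds for every projector $P'$ with $\|P'-P\|\leq\frac18\sqrt{r/N}$.
\end{thr}

The proof uses a single test of low rank that works against all small circuits.

\begin{lmm}\label{lmm:test}
Let $c_1=120c_0$. From an integer $k\geq c_1$ one can compute an elementary $T\geq0$
of rank at most $k$, with $\Tr\sigma T<1$ and $\Tr T<N$, that has the following
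property. If $s\geq n$ and $c_1s\log s\leq rk$, then $\Tr PT\geq r/16$ for every rank
$r$ projector $P$ with $\G(P)\leq s$.
\end{lmm}
\begin{proof}
Let $X$ be an $N\times k$ Gaussian matrix. For a projector $\Pi$ of rank $q$, the
variable $\Tr\Pi XX^*$ is a sum of $qk$ independent exponential variables of mean
$1$. Chernoff's bound gives
\begin{equation}\label{eq:tails}
\Pr[\Tr\Pi XX^*\leq qk/2]\leq e^{-qk/6},\qquad
\Pr[\Tr\Pi XX^*\geq u]\leq2^{qk}e^{-u/2}.
\end{equation}
Fix $r$, put $L=rk$, and let $\mathcal F$ be the set of rank $r$ projectors to which
the statement applies. If $\mathcal F$ is nonempty, Lemma \ref{lmm:net} with the
largest permitted $s$ gives $2^{-l}$-nets $\mathcal N_l\subseteq\mathcal F$ of size
at most $e^{lL/120}$. Consider two conditions.
\begin{enumerate}
\item[(a)] $\Tr PXX^*\geq L/2$ for all $P\in\mathcal N_{10}$.
\item[(b)] For all $l\geq10$, $P\in\mathcal N_l$ and $P'\in\mathcal N_{l+1}$, the
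projector $\Pi$ onto $\Image(P)+\Image(P')$ has $\Tr\Pi XX^*\leq lL$.
\end{enumerate}
By \eqref{eq:tails}, (a) fails with probability at most $e^{-L/12}$. Each $\Pi$ in
(b) has rank at most $2r$, so (b) fails with probability at most
\[
\sum_{l\geq10}e^{(2l+1)L/120}\,4^Le^{-lL/2}\leq\sum_{l\geq10}e^{-lL/4}\leq e^{-L/12}.
\]
The total over all $r$ is at most $2\sum_{r\geq1}e^{-rk/12}<1/4$. Put $T=XX^*/(4k)$.
By Markov's inequality, each of $\Tr\sigma T<1$ and $\Tr T<N$ fails with probability
at most $1/4$. So some $X$ meets all these conditions.

For this $X$ and any $P\in\mathcal F$, choose $P_l\in\mathcal N_l$ within $2^{-l}$ of
$P$. Then $P_{l+1}-P_l\geq-2^{1-l}\Pi$, where $\Pi$ is the projector in (b) for this
pair. Hence
\[
\Tr PXX^*\geq L/2-\sum_{l\geq10}2^{1-l}\,lL>0.45L,
\]
and $\Tr PT>r/10$. The required inequalities all have slack, so they remain true when
$X$ is replaced by a nearby elementary matrix.

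To find such a matrix, search through all elementary $X$ in parallel. The condition
$\Tr\sigma T<1$ is semidecidable. The condition on projectors involves finitely many
pairs $(r,s)$ and finitely many layouts. For each layout, the acceptance operator is
a polynomial in the real and imaginary parts of the gate entries. So the condition
is a first order sentence about the real field, and it is decidable \cite{Tarski51}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thr:lower}]
Apply Lemma \ref{lmm:test} with $k=c_12^j$. Then $c_1s\log s\leq rk$ and
$\K(T)\lea\K(j)$. Moreover
\[
\sqrt{\Tr P'T}=\|P'T^{1/2}\|_2\geq\|PT^{1/2}\|_2-\|P'-P\|\sqrt{\Tr T}
\geq\sqrt r/4-\sqrt r/8 .
\]
By \eqref{eq:test}, $\D(P'|\sigma)\geq\log(r/(64k))-\K(T)\gea\log r-j-\K(j)$.
\end{proof}

\subsection{Optimal Projections}

\begin{thr}\label{thr:upper}
Let $\sigma=I/N$, $1\leq m<n$, $s\geq12n$ and $j=j(2^m,s)$. Relativized to $n$ and
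$m$, there is an elementary projector $P$ of rank $2^m$ with $\G(P)\leq s$ and
\[
\D(P|\sigma)\lea\max\{0,\;m-j-\K(j)\}.
\]
\end{thr}

The construction takes place on $q=m+1$ qubits. Let $M=2^q$. For nonzero
$z\in\CC^M$, let $R_z=I-2zz^*/\|z\|^2$. Call this reflection \emph{coarse} if
$z\in\ZI^M$ and $\|z\|^2\leq16M$. We show that coarse reflections are cheap, and
that a few of them move a subspace away from the large eigenvalues of any test.

For a string $x$ of length at most $q$, the \emph{block} $z^x$ is the vector of those
coordinates of $z$ whose index begins with $x$. Let $b(z)$ be the number of distinct
nonzero blocks, of all lengths together. The first part of the next lemma is the
decision diagram method of \cite{TYM24}.

\begin{lmm}\label{lmm:reflect}
For every nonzero $z\in\CC^M$, both $R_z$ and controlled $R_z$ can be performed with
$O(b(z))$ gates. If $z\in\ZI^M$ and $\|z\|^2\leq16M$, then $b(z)=O(M/q)$.
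\end{lmm}
\begin{proof}
We first prepare $z/\|z\|$ on $q$ data qubits. Give each distinct nonzero block an
ancilla, called its flag, and flip the flag of $z$. Then run stages $l=1,\dots,q$.
Stage $l$ makes two passes over the distinct nonzero blocks $w$ of length
$2^{q-l+1}$, whose halves we denote by $w^0$ and $w^1$.
\begin{enumerate}
\item Controlled on the flag of $w$, rotate data qubit $l$ from $\ket0$ to
$(\|w^0\|\ket0+\|w^1\|\ket1)/\|w\|$.
\item For each bit $e$ with $w^e\neq0$, flip the flag of $w^e$ if the flag of $w$ is
set and data qubit $l$ equals $e$.
\end{enumerate}
By induction, after stage $l$ each $x\in\{0,1\}^l$ has amplitude $\|z^x\|/\|z\|$, and
the flags set in that branch are those of the blocks $z^{x'}$ with $x'$ a prefix of
$x$. After stage $q$, apply the phase $w/|w|$ at the flag of each block $w$ of length
one. Then undo all flag flips in reverse order.

This gives a circuit $C$ with $O(b(z))$ gates and qubits that maps the all-zero state
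to $z/\|z\|$ with zero ancillas. Let $Z$ negate the all-zero state of all these
qubits and fix its complement. Both $Z$ and controlled $Z$ cost $O(b(z))$ gates, and
$CZC^*$ performs $R_z$.

Now let $z\in\ZI^M$ with $\|z\|^2\leq16M$. There are at most $M/\beta$ blocks of
length $\beta$, so the lengths $\beta>q/10$ contribute at most $20M/q$. For $u\geq1$,
the number of $w\in\ZI^\beta$ with $\|w\|^2\leq u\beta$ is at most
\[
e^\beta\Big(\sum_{a\in\mathbb Z}e^{-a^2/u}\Big)^{2\beta}
\leq e^\beta(1+\sqrt{\pi u})^{2\beta}\leq(32u)^\beta .
\]
At most $16M/(u\beta)$ blocks of length $\beta$ have a larger norm. For
$\beta\leq q/10$, take $u=2^{q/(2\beta)}/32$ and put $x=q/\beta$. The number of
distinct blocks of length $\beta$ is then at most
\[
\sqrt M+512\,(M/q)\,x\,2^{-x/2}.
\]
As $\beta$ runs through powers of two, $x$ runs through a geometric progression. So
these bounds sum to $O(q\sqrt M+M/q)=O(M/q)$.
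\end{proof}

\begin{lmm}\label{lmm:step}
Let $T\geq0$ act on $\CC^M$, and let $P$ be a projector of rank $M/2$. If
$\lambda=\|PTP\|>2^{22}\Tr T/M$, then some coarse reflection $R$ satisfies
$\Tr TRPR\leq\Tr TP-\lambda/256$.
\end{lmm}
\begin{proof}
Write $Q=I-P$ and $\|x\|_T=\|T^{1/2}x\|$. Take a unit vector $\phi\in\Image(P)$ with
$\|\phi\|_T^2=\lambda$. Independently for each of the $2M$ real coordinates of
$\sqrt M\phi$, round it to an adjacent integer without bias and then add a uniform
sign $\pm1$. Call the result $z$, and write $w=z/\sqrt M=\phi+\eta$. Always
$\|\eta\|^2\leq8$, so $\|w\|\leq4$. The matrix $\E\,\eta\eta^*$ is diagonal and lies
between $2I/M$ and $3I/M$. Therefore
\[
\E\|Q\eta\|^2\geq1,\qquad
\E\left[\|P\eta\|_T^2+\|Q\eta\|_T^2\right]\leq3\Tr T/M<3\cdot2^{-22}\lambda .
\]
Since $\|Q\eta\|^2\leq8$, we have $\|Q\eta\|^2\geq1/2$ with probability at least
$1/15$. By Markov's inequality, $\|P\eta\|_T^2+\|Q\eta\|_T^2>\lambda/200^2$ has
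probability less than $1/30$. Fix an outcome with
\[
\|Q\eta\|^2\geq1/2,\qquad\|P\eta\|_T\leq\sqrt\lambda/200,\qquad
\|Q\eta\|_T\leq\sqrt\lambda/200 .
\]
Then $z\neq0$, and $R=R_z$ is coarse. Put $u=Pw=\phi+P\eta$ and $v=Qw=Q\eta$.
Expanding $RPR$ gives
\begin{align*}
\Tr TP-\Tr TRPR&=\frac{4\re w^*Tu}{\|w\|^2}-\frac{4\|u\|^2\,w^*Tw}{\|w\|^4}\\
&=\frac4{\|w\|^4}\left(\|v\|^2\re w^*Tu-\|u\|^2\re w^*Tv\right).
\end{align*}
By Cauchy--Schwarz, $\re w^*Tu\geq\|u\|_T(\|u\|_T-\|v\|_T)\geq0.98\lambda$ and
$|w^*Tv|\leq\|w\|_T\|v\|_T\leq0.01\lambda$. The bracket is thus at least
$0.49\lambda-0.16\lambda>\lambda/4$, and $4/\|w\|^4\geq1/64$.
\end{proof}

For $T\geq0$ with eigenvalues $\lambda_1\geq\lambda_2\geq\cdots$, padded with zeros,
define
\[
h_k(T)=\Big(\frac1k\sum_{i\leq k}\sqrt{\lambda_i}\Big)^2 .
\]
This is nonincreasing in $k$, and it is computable and nondecreasing in $T$. Hardy's
inequality states that $\sum_kh_k(T)\leq4\Tr T$. Consequently
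\begin{equation}\label{eq:hardy}
\sum_{i\geq0}2^ih_{2^i}(T)\leq8\Tr T .
\end{equation}

\begin{lmm}\label{lmm:descent}
Let $T\geq0$ act on $\CC^M$, let $P_0$ be a projector of rank $M/2$, and let
$k\geq1$. There is a product $U$ of at most $2k$ coarse reflections such that
$P=UP_0U^*$ satisfies $\|PTP\|=O(\Tr T/M+h_k(T))$.
\end{lmm}
\begin{proof}
Write $h=h_k(T)$ and $c=1/256$. Let $T'$ be the part of $T$ on its top $k$
eigenvectors. Since $\|T-T'\|=\lambda_{k+1}\leq h$, it suffices to bound $\|PT'P\|$.
Apply Lemma \ref{lmm:step} repeatedly to $T'$, obtaining $P_0,P_1,\dots$, and put
$\Lambda_i=\|P_iT'P_i\|$ and $\Phi_i=\Tr T'P_i$. If $\Lambda_i\leq2^{22}\Tr T/M$ for
some $i<2k$, we are done. Otherwise, for all $i<2k$,
\[
\Phi_i>0,\qquad\Phi_{i+1}\leq\Phi_i-c\Lambda_i .
\]
The ordered eigenvalues of $P_iT'P_i$ are at most those of $T'$, so
\[
\Phi_i\leq\sqrt{\Lambda_i}\,\Tr\sqrt{P_iT'P_i}\leq k\sqrt{\Lambda_ih}.
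\]
For $i<k$ it follows that
$1/\Phi_{i+1}-1/\Phi_i\geq c\Lambda_i/\Phi_i^2\geq c/(k^2h)$. Hence
$\Phi_k\leq kh/c$. Finally $c\sum_{k\leq i<2k}\Lambda_i\leq\Phi_k$, so some
$\Lambda_i$ is at most $h/c^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thr:upper}]
For $y\in\{0,1\}^{n-q}$, let $T_y$ be the compression of $\ts$ to
$\ket y\otimes\CC^M$. Since $\Tr\ts\leq N$, a uniform $y$ has $\E\Tr T_y\leq M$. The
function
\[
f(i)=2^i\,\E\,h_{2^i}(T_y)/(8M)
\]
is lower computable from $n$ and $m$, and $\sum_if(i)\leq1$ by \eqref{eq:hardy}. The
coding theorem gives $\E\,h_{2^i}(T_y)=O(2^{m-i-\K(i)})$. So for every $i\geq0$ there
is a $y$ with
\[
\Tr T_y/M+h_{2^i}(T_y)=O\big(1+2^{m-i-\K(i)}\big).
\]
Apply Lemma \ref{lmm:descent} to $T_y$, with $k=2^i$ and $P_0=\ket0\bra0\otimes I$.
The projector $P=\ket y\bra y\otimes UP_0U^*$ is elementary, has rank $2^m$, and
satisfies
\begin{equation}\label{eq:upper}
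\D(P|\sigma)\lea\max\{0,\;m-i-\K(i)\}.
\end{equation}
To measure $P$, perform $U^*$ and check whether the first $n-m$ qubits spell $y0$. By
Lemma \ref{lmm:reflect}, the first step takes at most $c_22^{i+m}/m$ gates, for an
absolute constant $c_2\geq1$. The check takes at most $n$ negations and $n$ Toffoli
gates, hence at most $6n\leq s/2$ gates.

Let $i$ be the largest integer with $c_22^{i+m}/m\leq s/2$, so that
$2^i=\Theta(sm/2^m)$. There are three cases.
\begin{itemize}
\item If $i<0$, then $s\log s=O(2^m)$ and $j=O(1)$. Take $U=I$ and a $y$ with
$\Tr T_y\leq M$. This gives $\D(P|\sigma)\leq m+1$.
\item If $i\geq0$ and $s\geq4^m$, then $i\gea m$, and \eqref{eq:upper} gives
$\D(P|\sigma)\lea0$.
\item Otherwise $2^{m+1}/m\leq s<4^m$, so $\log s=\Theta(m)$. Then $i\eqa j$ and
$\K(i)\eqa\K(j)$, and \eqref{eq:upper} is the claimed bound.\qedhere
\end{itemize}
\end{proof}

This proves \eqref{eq:main}. It also locates the circuit size at which
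\eqref{eq:epstein} begins to need its halting term.

\begin{cor}\label{cor}
Let $n\geq5$ and $2n/3<m<n$. Relativized to any $\sigma$, every rank $2^m$ projector
with $\G(P)\leq2^{2n-m}$ has $\D(P|\sigma)\geq3m-2n-O(\log n)$. For $\sigma=I/N$ and
each integer $0\leq e\leq3m-2n$, some elementary rank $2^m$ projector has
$\G(P)\leq2^{2n-m+e}$ and $\D(P|\sigma)\lea3m-2n-e$.
\end{cor}
\begin{proof}
For $s=2^{2n-m+e}$ we have $s\geq12n$ and $0\leq j(2^m,s)-(2n-2m+e)\leq O(\log n)$.
Apply Theorem \ref{thr:lower} with $e=0$, and Theorem \ref{thr:upper} with general
$e$. Removing $m$ from the oracle increases $\D$ by at most a constant.
\end{proof}

\subsection{Approximate Projections}

The radius $\frac18\sqrt{r/N}$ in Theorem \ref{thr:lower} cannot be enlarged by more
than a constant factor. Within that radius, a circuit of polynomial size forces
deficiency $m-O(\log n)$ at rank $2^m$. A little further away there may be no
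outliers.

\begin{thr}\label{thr:fragile}
Let $\sigma=I/N$, $1\leq m<n$ and $r=2^m$. Relativized to any oracle, there are rank
$r$ projectors $P$ and $P'$ with
\[
\G(P)\leq n^{O(1)},\qquad\|P-P'\|\leq17\sqrt{r/N},\qquad\D(P'|\sigma)\leq7 .
\]
\end{thr}

\begin{lmm}[{\cite[Corollary 6 and Lemma 3]{BHH16}}]\label{lmm:design}
For $t\geq1$ and $0<\delta\leq1/2$, there is a random $n$ qubit unitary $U$, made of
$(nt\log(1/\delta))^{O(1)}$ two-qubit gates, such that the map
$Y\mapsto\E\,U^{\otimes t}Y(U^*)^{\otimes t}$ is within $\delta$ in diamond norm of
the same map for a Haar random unitary.
\end{lmm}

\begin{proof}[Proof of Theorem \ref{thr:fragile}]
Let $F$ project onto the top $r$ eigenvectors of $\ts$, and put
$B=(I-F)\ts+(N/r)F$. Since $\Tr\ts\leq N$, we have $\|B\|\leq N/r$ and
$\Tr B\leq2N$. Let $P=UP_0U^*$, where $P_0$ projects onto the strings that begin with
$n-m$ zeros. We first find a small circuit $U$ with $\|PBP\|\leq65$.

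Suppose $U$ is Haar random. The length and the direction $\ket\psi$ of a Gaussian
vector $g\in\CC^N$ are independent, so Jensen's inequality gives
\[
\E\,e^{r\bra\psi B\ket\psi/2}\leq\E\,e^{r\,g^*Bg/(2N)}
=\det\Big(I-\frac{rB}{2N}\Big)^{-1}\leq e^{r\Tr B/N}\leq e^{2r}.
\]
The unit sphere of $\Image(P_0)$ has a $1/4$-net of at most $9^{2r}$ points, and
$\|PBP\|$ is at most twice the maximum of $x^*U^*BUx$ over this net. Hence
\[
\Pr[\|PBP\|\geq u]\leq9^{2r}e^{2r-ru/4}\leq e^{-r(u-28)/4}.
\]
Thus $\|PBP\|$ is stochastically dominated by $28+4\xi/r$, with $\xi$ exponential of
mean $1$. Since $(\E\,\xi^m)^{1/m}\leq m\leq r$, we get
$\E\Tr(PBP)^m\leq r\,32^m=64^m$.

Now draw $U$ from Lemma \ref{lmm:design}, with $t=m$ and $\delta=N^{-m}$. We have
$\Tr(PBP)^m=\Tr(P^{\otimes m}B^{\otimes m}\pi)$, where $\pi$ shifts the tensor
factors cyclically. So the expectation changes by at most $\delta r^m\|B\|^m\leq1$.
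Some outcome therefore has $\|PBP\|\leq65$, and $\G(P)\leq n^{O(1)}$.

For this outcome, $\|FP\|\leq\gamma=\sqrt{65r/N}$. Suppose $\gamma\leq1/2$, and let
$P'$ project onto $(I-F)\Image(P)$. Then $P'$ has rank $r$, and because the ranks are
equal, $\|P-P'\|=\|(I-P')P\|\leq\gamma$. For a unit vector $x\in\Image(P)$, the
vector $x'=(I-F)x$ has $\|x'\|^2\geq3/4$ and $x'^*\ts x'\leq x^*Bx\leq65$. So
$\D(P'|\sigma)\leq\log(260/3)<7$.

If $\gamma>1/2$, let $P'$ project onto the bottom $r$ eigenvectors of $\ts$. Their
eigenvalues are at most $2$, since $r\leq N/2$. Also
$\|P-P'\|\leq1<2\gamma<17\sqrt{r/N}$.
\end{proof}

\subsection{Schumacher Compression}

A compression scheme must accept most of its source. This requirement rules out the
escape in Theorem \ref{thr:fragile}.

\begin{thr}\label{thr:schumacher}
Fix an elementary qubit state $\rho$ of von Neumann entropy $S>0$, and fix
$0<\varepsilon\leq1/10$. Let $\sigma=\rho^{\otimes n}$. Let $g(n,d)$ be the least
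number of gates in a circuit that measures, with error $1/3$, some projector $P$ with
$\Tr\sigma P\geq1-\varepsilon$ and $\D(P|\sigma)\leq d$. There is a constant $c$ such
that, for all large $n$,
\begin{align*}
g(n,d)&=2^{2nS-d\pm O(\sqrt n)}&&\text{if }\ \log(2/\varepsilon)\leq d\leq nS-c\sqrt n,\\
g(n,d)&\leq n^{O(1)}&&\text{if }\ d\geq nS+c\sqrt n .
\end{align*}
The upper bounds are attained with error $0$ and rank at most $2^{nS+O(\sqrt n)}$.
The constants may depend on $\rho$ and $\varepsilon$.
\end{thr}
\begin{proof}
Let $\Pi$ project onto the eigenvectors of $\sigma$ with eigenvalues between
$2^{-nS-a\sqrt n}$ and $2^{-nS+a\sqrt n}$. By Chebyshev's inequality, we can fix
$a\geq1$ so that $\Tr\sigma\Pi\geq1-\varepsilon/2$ for all $n$. Take $c=3a$.

\emph{Upper bounds.} Put $\nu=2^{nS+a\sqrt n}$. Since $\Pi\leq\nu\sigma$, both
$\Tr\Pi$ and $\Tr\Pi\ts$ are at most $\nu$. Let $F$ project onto the eigenvectors of
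$\Pi\ts\Pi$ with eigenvalue above $2^d$, and let $P=\Pi-F$. Then
$\D(P|\sigma)\leq d$. From $F\leq2^{-d}\Pi\ts\Pi$ and $\Pi\sigma\Pi\leq\sigma$ we get
\[
\Tr F\leq2^{-d}\nu,\qquad\Tr\sigma F\leq2^{-d}\leq\varepsilon/2 .
\]
In particular $\Tr\sigma P\geq1-\varepsilon$.

To measure $P$, first rotate each qubit to the eigenbasis of $\rho$. In this basis a
vector $z\in\Image(\Pi)$ has at most $\nu$ nonzero coordinates, so
$b(z)\leq(n+1)\nu$. The unitary $I-2F$ is a product of $\Tr F$ reflections about such
vectors. By Lemma \ref{lmm:reflect}, a Hadamard test of $I-2F$ records the outcome of
$F$ in an ancilla with $O(1+n\nu\Tr F)$ gates. Then measure $\Pi$, which only
requires computing a Hamming weight, and accept if $F$ gave $0$ and $\Pi$ gave $1$.
The total is $O(n\nu^22^{-d})+n^{O(1)}$ gates. If $d\geq nS+c\sqrt n$, then $F=0$ and
only the polynomial term remains.

\emph{Lower bound.} Let $\log(2/\varepsilon)\leq d\leq nS-c\sqrt n$, and put
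\[
\mu=2^{\lceil-nS+a\sqrt n\rceil},\qquad s=2^{\lfloor2nS-d-3a\sqrt n\rfloor},\qquad
k=n^2s\mu .
\]
Since $s\geq2^{nS-1}$, the number $k$ is a positive integer, and $s\geq n$ for large
$n$. Let $\mathcal P$ be the set of projectors with $\Tr\sigma P\geq0.9$ that can be
measured with error $1/3$ by $s$ gates. It suffices to show that $\D(P|\sigma)>d$ for
all $P\in\mathcal P$.

Let $\tau=\Pi\sigma$, so that $\|\tau\|\leq\mu$. Let $X$ be an $N\times k$ Gaussian
matrix, and put $W=\tau^{1/2}XX^*\tau^{1/2}/k$. For fixed $0\leq A\leq I$ we can
write $\Tr AW=\sum_i\alpha_i\xi_i$, where the $\xi_i$ are independent exponentials of
mean $1$, $0\leq\alpha_i\leq\mu/k$, and $\sum_i\alpha_i=\Tr A\tau\leq1$. Thus
$\sum_i\alpha_i^2\leq1/(n^2s)$. The bound
$\E\,e^{-\theta(\xi_i-1)}\leq e^{\theta^2/2}$, valid for $\theta\geq0$, gives
\[
\Pr[\Tr AW<\Tr A\tau-0.01]\leq\exp(-n^2s/20000).
\]
By Lemma \ref{lmm:net}, the acceptance operators of circuits with $s$ gates have a
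$0.01$-net of size $\exp(O(ns))$. Also $\Tr W$ has mean at most $1$ and variance at
most $1/(n^2s)$. So for large $n$ there is an $X$ with $\Tr W\leq1.01$ and
$\Tr AW\geq\Tr A\tau-0.01$ for every $A$ in the net.

Each $P\in\mathcal P$ is within $0.35$ of some $A$ in the net and has
$\Tr P\tau\geq0.85$. Therefore
\[
\Tr PW\geq\Tr AW-0.36\geq\Tr A\tau-0.37\geq\Tr P\tau-0.72\geq0.13 .
\]
Since $W$ is supported on $\Image(\Pi)$, we also have $\Tr\sigma W\leq1.01\mu$.
Approximating $\tau^{1/2}X/\sqrt{2\mu k}$ by an elementary matrix $Y$, we obtain
$T=YY^*$ of rank at most $k$ with
\[
\Tr\sigma T<1,\qquad\Tr PT\geq1/(20\mu)\quad\text{for all }P\in\mathcal P .
\]
As $\sigma$ is elementary, these conditions are decidable, by the argument in Lemma
\ref{lmm:test}. So such a $T$ can be found from the integers $\log s$ and $\log\mu$,
and $\K(T)=O(\log n)$. By \eqref{eq:test}, for large $n$ every $P\in\mathcal P$ has
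\[
\D(P|\sigma)\geq-\log(20n^2s\mu^2)-O(\log n)\geq d+a\sqrt n-O(\log n)>d .\qedhere
\]
\end{proof}

\section{Discussion}

The flat initial part of \eqref{eq:main} reflects the cost of removing a
superposition. For the uniform distribution on strings, some subcube of $2^{m+1}$
strings has average test value at most $1$. Deleting its $k$ worst strings takes
$O(km)$ gates and lowers the largest deficiency to $m-\log k+O(1)$. In the quantum
setting the same gain requires deleting about $k$ directions, and each direction costs
order $2^m/m$ gates.

To conclude from \eqref{eq:epstein} that a physical code contains outliers, one has
to assume that nature supplies little information about the halting problem.
Theorems \ref{thr:lower} and \ref{thr:schumacher} replace this assumption with a
bound on the size of the device. Like \eqref{eq:epstein}, they assert that outliers
lie in the code space, and not that a typical message is one.

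Theorem \ref{thr:lower} gives no information about projectors that need more than
$4^m$ gates, where \eqref{eq:epstein} still applies. We have proved optimality up to
an additive constant only for the maximally mixed source, and the construction uses
many ancillas. The exact tradeoff for a general source, and for circuits with few
ancillas, remains open.

\end{document}
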